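# Evolutionary Trees with Arbitrary Rates Across Sites can be Learned in Almost Polynomial Time in Balanced Substitution Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a rates-across-sites model, all positions of a DNA sequence evolve on one tree, but at different speeds. Steel, Székely and Hendy showed that when the distribution of speeds is unknown, even infinitely many samples need not determine the tree. We show that the distribution on the $n$ leaves can nevertheless be PAC-learned to variation distance $\epsilon$ in time $(n/\epsilon)^{O((\log\log(n/\epsilon))^3)}$. The topology, the edge lengths and the distribution of speeds are arbitrary. The substitution process must be reversible, with a fixed alphabet and bounded ratios between its substitution rates. It must also be *balanced*, a symmetry condition which holds in the Cavender-Farris-Neyman, Jukes-Cantor and Kimura models. The hypothesis is a mixture of trees. Without balance we obtain quasi-polynomial time, and polynomial time for the standard model with one rate matrix, gamma-distributed speeds and invariant sites.

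## 1 Introduction

A *Markov Evolutionary Tree* (MET) produces a string by choosing a letter at the root of a tree, passing it through a transition matrix on each edge, and reading the $n$ leaves. Each sample represents one site of a genome, observed in $n$ species. Cryan, Goldberg and Goldberg [5] proved that two-state METs can be learned in polynomial time in the PAC model of Kearns et al. [13]. Their theorem needs no assumption which would make the tree recoverable.

Real sites do not all follow the same MET, because some change far more quickly than others. The usual remedy is to multiply all edge lengths by a random *rate*, chosen afresh at each site and never observed. This paper studies the learning problem when the distribution of that rate is completely unknown.

Fix an alphabet $\Omega$ of size $j\ge2$ and a constant $B$. Let $\mathcal Q$ be the set of reversible rate matrices on $\Omega$ whose off-diagonal entries lie in $[1/B,B]$. Let $T$ be a tree with $n$ labelled leaves and edge lengths $\ell_e\ge0$. For $r\ge0$ and $Q\in\mathcal Q$, let $P_{T,rQ}$ be the leaf distribution of the MET in which edge $e$ has matrix $\exp(r\ell_eQ)$ and the root has the stationary distribution $\pi$ of $Q$. By reversibility, the position of the root does not matter.

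A *rates-across-sites (RAS) model* consists of $T$ and a probability distribution $\mu$ on pairs $(r,Q)$. Its output distribution is
$$P=\int P_{T,rQ}\,d\mu(r,Q).$$
The learner knows neither $T$ nor $\mu$. Sites may differ in their rate matrices as well as in their rates. The constant $B$ restricts only the ratios within a matrix, since $r$ is unrestricted. We measure error by the variation distance $\mathrm{var}(P,P')=\sum_s|P(s)-P'(s)|$.

Our main theorem uses one further condition. Fix a known surjection $\sigma:\Omega\to\{-1,1\}$, which gives each letter a *sign*.

> **Balance:** In each matrix $Q$ used by $\mu$, the total rate at which a letter changes to letters of the opposite sign is the same for all letters.

For two letters, this gives the Cavender-Farris-Neyman model. For DNA, let the sign distinguish purines from pyrimidines. Then the Jukes-Cantor model and both Kimura models are balanced.

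Throughout, implied constants depend only on $j$ and $B$. We assume that $n\ge3$ and $n/\epsilon\ge16$. Time bounds include the cost of drawing samples and omit a factor polynomial in $\log(1/\delta)$.

**Theorem 1** *There is an algorithm which, given $\epsilon,\delta\in(0,1)$ and samples from the output distribution $P$ of any balanced RAS model with $n$ leaves, runs in time*
$$(n/\epsilon)^{O((\log\log(n/\epsilon))^3)}$$
*and, with probability at least $1-\delta$, returns a finite mixture $P'$ of METs with $\mathrm{var}(P,P')\le\epsilon$.*

The hypothesis can be both sampled and evaluated. Its components may have different topologies. If the rates have a bounded range, one tree suffices.

**Corollary 2** *Suppose that all sites use the same known balanced matrix $Q\in\mathcal Q$, and that the non-zero rates are within a known factor $\rho$ of each other. Then the hypothesis in Theorem 1 can be a single weighted tree together with a distribution of rates. In the time bound, $n/\epsilon$ is replaced by $n\rho/\epsilon$.*

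A simpler version of the algorithm does not need balance. It is analysed in the Appendix.

**Theorem 3** *In the sense of Theorem 1:*

*(a) every RAS model can be learned in time $(n/\epsilon)^{O(\log^2(n/\epsilon))}$;*

*(b) polynomial time suffices if all sites use the same unknown $Q\in\mathcal Q$, and the rate is zero with an unknown probability and otherwise has an unknown gamma distribution.*

Part (b) is the model known in practice as GTR+Γ+I. We do not reach polynomial time for arbitrary rate distributions, and we leave that question open.

Subsection 1.1 reviews earlier results and Subsection 1.2 outlines the algorithm. Subsection 1.3 relates the problem to mixtures of product distributions.

### 1.1 Earlier Work and Its Relation to This Paper

Farach and Kannan [9] learned Cavender-Farris-Neyman trees of bounded diameter. Cryan, Goldberg and Goldberg [5] learned all two-state METs, and Choo, Dagan, Daskalakis and Kandiros [4] improved the sample bound in the symmetric case. For larger alphabets, Mossel and Roch [15] gave an algorithm for nonsingular transition matrices, and observed that unrestricted four-state METs encode parity with noise. All of these papers concern a single MET. Our model allows infinite mixtures, but each site uses the same $Q$ on every edge. It therefore neither contains nor is contained in the model of [5].

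Rate variation causes a difficulty which is absent from a single MET. Steel, Székely and Hendy [17] showed that, already in the symmetric two-state model, different topologies with suitably chosen lengths and rate distributions can have identical output distributions. Evans and Warnow [8] gave related results for edge lengths. Identifiability can be restored by assuming a parametric form for the rates, as in the work of Allman, Ané and Rhodes [1].

The closest algorithmic result is due to Mossel and Roch [16]. They recover large trees under non-parametric rate variation by estimating the rate of each site and grouping similar sites. They assume that edge lengths are bounded above and below by constants, and they restrict the weight of very slow sites. On an arbitrary tree, a site may reveal little about its rate, and the topology may be unidentifiable. We know of no published subexponential learning algorithm for the unrestricted problem, even with two states.

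Several of our tools are standard. The moment formula in Observation 4 belongs to the theory of Hadamard conjugation [12, 17]. Step 4 follows the "related sets" of [5] and the forest constructions of [6, 14], and uses Buneman's tree [3]. Guessing a few parameters and then selecting among candidates is the strategy of [10]. Step 5 uses van de Geer's argument for convex classes of densities [11]. The new part is Steps 2 and 3, whose greedy construction is a numerical analogue of choosing a maximal dissociated set in additive combinatorics [18].

### 1.2 An Outline of the Method

Let $\phi(z)=\mathbb E\,e^{-rz}$. After a normalisation, the expected product of the signs at two leaves is $\phi(d)$, where $d$ is their distance. If we knew $\phi$, we could recover the distances which matter. Guessing $\phi$ directly takes $O(\log^3(n/\epsilon))$ bits, and this gives Theorem 3(a).

We instead guess the lengths of a few disjoint paths, which we call a *ruler*. The signs at the ends of any subset of these paths reveal $\phi$ at the corresponding sum of lengths. Thus $k$ guesses give $2^k$ values of $\phi$.

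Now consider another disjoint path, of length $d$. If interpolation predicts $\phi$ at $d$ plus some subset sum, we can confirm the value $d$ from the data. Otherwise, adding this path to the ruler doubles the number of interpolation points while keeping them well separated. The interpolation error is exponentially small in the number of points, so only $O(\log\log(n/\epsilon))$ paths can ever be added.

Two obstacles remain. First, $\phi$ need not be smooth near zero. We move away from zero by including extra paths, called an *offset*, in each measurement. Second, the topology is unknown, so we cannot tell whether the path being measured overlaps the ruler. We use two rulers and make three measurements, in which the effects of overlaps cancel.

For each scale of rates, some guess yields a forest which approximates all sites at that scale. We never identify the correct guesses. We pool the results of all guesses and fit a mixture by convex programming.

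### 1.3 Rates Across Sites and Mixtures of Product Distributions

On a star, an RAS model is a mixture of product distributions. The general algorithm for such mixtures [10] has an exponent which grows with the number of components, and here many rates may be needed. For example, take a symmetric two-state star with unit lengths and $r$ uniform on $[1,2]$. The number of positive leaves is spread over $\Theta(n)$ values, whereas any one rate concentrates it on $O(\sqrt n)$ values. So $\Omega(\sqrt n)$ rate categories are needed to approximate this model on its star. Our algorithm relies on the fact that the edge lengths of all components are proportional.

## 2 The Algorithm

By suppressing vertices of degree two and inserting edges of length zero, we may assume that every internal vertex of $T$ has degree three.

A balanced matrix satisfies $Q\sigma=-\lambda\sigma$ for some $\lambda\in[2/B,2jB]$. Replacing $(r,Q)$ by $(r\lambda,Q/\lambda)$ and enlarging $B$, we may assume that $\lambda=1$.

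Let $N=\lceil C_0n/\epsilon\rceil$, where $C_0$ is a sufficiently large constant. Set
$$k=\lceil2\log_2\log_2N\rceil,\qquad \tau=N^{-5},\qquad h_0=4B\ln N,\qquad R=5(h_0+1),$$
$$U=30kR,\qquad \eta=\tfrac18\,\tau N^{-4}e^{-2U},\qquad \zeta=\frac{\tau\,\eta^{k+1}}{2^k(k+3)}.$$
Then $1/\eta=N^{O(k)}$ and $1/\zeta=N^{O(k^2)}$. Since $2^k\ge(\log_2N)^2$ and $N$ is large,
$$2^{-2^k}\le\eta. \tag{1}$$
We ignore the routine rounding of these constants, and of matrix exponentials, to rationals.

Unless we say otherwise, a *path* joins two distinct leaves, and *disjoint* means vertex-disjoint. The algorithm names a path by its two ends. We identify a path, or a set of disjoint paths, with its set of edges. We write $L(Y)$ for the total length of an edge set $Y$, and $d(u,v)$ for distance in $T$.

Let $Y$ be the symmetric difference of some paths. Its *moment* $m(Y)$ is the expectation of the product of the signs at the ends of these paths. We begin with three observations.

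**Observation 4** *$m(Y)=\phi(L(Y))$, where $\phi(z)=\mathbb E_\mu\,e^{-rz}$.*

**Proof:** Fix $(r,Q)$. Since $Q\sigma=-\sigma$, the sign changes along $e$ with probability $(1-e^{-r\ell_e})/2$, whatever letter enters $e$. Hence sign changes on different edges are independent. The product in question is $-1$ raised to the number of edges of $Y$ on which the sign changes, so its expectation is $e^{-rL(Y)}$. □

**Observation 5** *If $\phi$ is the Laplace transform of a probability distribution on $[0,\infty)$, then $|\phi^{(i)}(z)|/i!\le z^{-i}$ for all $z>0$ and $i\ge0$.*

**Proof:** The left side equals $z^{-i}\,\mathbb E[(rz)^ie^{-rz}/i!]$. □

The *top* of a path in a rooted tree is its vertex nearest the root, where depth is counted in edges.

**Observation 6** *Let $p$ have the deepest top in a family of paths. Then every member which meets $p$ contains the top of $p$. Consequently, if the family has no $M$ disjoint members, some set of fewer than $M$ internal vertices meets every member.*

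**Proof:** A member which meets $p$ climbs from a common vertex to its own top, and so passes through the top of $p$. For the second statement, root $T$ at an internal vertex. Repeatedly select the deepest top and delete all paths through it. The paths whose tops are selected are disjoint. □

### 2.1 Step 1: Estimate the moments

Draw $O((n+\log(1/\delta))/\zeta^2)$ samples, and let $\hat m(Y)$ be the empirical version of $m(Y)$. There are at most $2^n$ moments. By Hoeffding's inequality, with probability at least $1-\delta/2$ every estimate is within $\zeta$ of its true value. We assume from now on that this happens. Estimates are computed only when they are needed.

An *octave* is an interval $[2^i,2^{i+1})$ with $i\in\mathbb Z$.

**Lemma 7** *There is an RAS model with the same tree and the same rate matrices, whose output distribution is within $\zeta$ of $P$, and whose rates lie in at most $N^2$ octaves.*

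**Proof:** Let $\xi=\zeta/N^2$. Call $r$ *idle* if every edge is either short ($r\ell_e\le\xi$) or long ($r\ell_e\ge1/\xi$). For idle $r$, the distribution $P_{T,rQ}$ is within $O(n\xi)$ of the one in which short edges copy their letter and long edges draw a fresh letter from $\pi$.

The latter distribution depends on $r$ only through the set of short edges. There are at most $2n$ possibilities for this set, and each arises from some positive idle rate. Move all idle rates with the same set to one such rate. This changes $P$ by $O(n\xi)\le\zeta$.

The other rates lie in at most $2n$ intervals whose endpoints have ratio $\xi^{-2}$. So the total number of octaves is $O(n\log(1/\xi))\le N^2$. □

Until Subsection 2.6, $\mu$, $m$ and $\phi$ refer to the model of Lemma 7. Thus $|\hat m(Y)-m(Y)|\le2\zeta$ for all $Y$.

Call an octave *heavy* if its probability is at least $N^{-4}$. For the analysis of Steps 2 to 4, fix a heavy octave. Multiplying all lengths by a constant and dividing all rates by it does not change the samples, so we may suppose that this octave is $[1,2)$. Then $-\phi'(z)=\mathbb E[re^{-rz}]\ge N^{-4}e^{-2U}=8\eta/\tau$ on $(0,U]$. As $\phi$ is decreasing, for $z\in[0,U-1]$ and $z'\ge0$ we have
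$$|\phi(z)-\phi(z')|\le7\eta\quad\Longrightarrow\quad|z-z'|\le\tau. \tag{2}$$

### 2.2 Step 2: Guess the rulers

The algorithm tries every value of a short *advice string*, and performs Steps 3 and 4 for each. We describe the advice which is correct for our fixed octave. If some other value makes an operation impossible, that value is discarded.

Call a path $p$ *visible* if $\tau<L(p)\le2R$. Let $g(p)$ be $L(p)$ rounded down to a multiple of $\zeta$. For a set $A$ of paths, let $g(A)=\sum_{p\in A}g(p)$.

A *kit* consists of the following objects, all of whose paths are pairwise disjoint.

1. A multiple $\Lambda$ of $\zeta$ with $\tau\le\Lambda\le(2k+3)\,2R$.
2. Two *offsets* $O_1$ and $O_2$. Each is a set of $2k+3$ visible paths with $L(O_i)\ge\Lambda$.
3. Two *rulers* $\mathcal R_1$ and $\mathcal R_2$. Each ruler $\mathcal R$ is a set of at most $k$ paths, each of length at most $\Lambda/(2k+2)$, such that
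$$\prod_{A'\subseteq\mathcal R,\ A'\ne A}\frac{|g(A)-g(A')|}{\Lambda}\ \ge\ \eta^{|\mathcal R|}\qquad\text{for every }A\subseteq\mathcal R. \tag{3}$$

A *candidate length* is a multiple of $\zeta$ in $[0,\Lambda/(2k+2)]$. A subset $A$ of a ruler $\mathcal R$ *resolves* a candidate length $c$ if
$$\prod_{A'\subseteq\mathcal R}\frac{|c+g(A)-g(A')|}{\Lambda}\ \le\ \eta. \tag{4}$$
Both $c+g(A)$ and $g(A')$ lie in $[0,\Lambda/2]$, so every factor in (4) is at most $1/2$.

The kit *serves* a path $p$ if $g(p)$ is a candidate length and, for $i=1,2$, some $A_i\subseteq\mathcal R_i$ resolves $g(p)$ with $p$ disjoint from $O_i\cup A_i$.

**Lemma 8** *There are a set $W$ of $O(k)$ internal vertices and at most three kits such that every visible path which avoids $W$ is served by one of the kits.*

**Proof:** Let $M=8k+14$. If there are no $M$ disjoint visible paths, then Observation 6 supplies $W$ and no kit is needed.

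Otherwise, let $t$ be the largest number such that there are $M$ disjoint visible paths of length at least $t$, and fix such a family. Note that $\tau<t\le2R$. By Observation 6, fewer than $M$ internal vertices meet all visible paths longer than $t$. Put these vertices in $W$. Let $\Lambda$ be a multiple of $\zeta$ in $[(2k+2)t,(2k+3)t]$.

*The offsets.* Place a unit weight on one end of each of the $M$ paths. Choose a vertex $v_0$ such that each component of $T-v_0$ has weight at most $M/2$. This vertex is internal, and we add it to $W$. At most one of the $M$ paths contains $v_0$. So each of the three components $C$ is avoided by at least $M/2-1=4k+6$ of them. We build one kit for each $C$, dividing $4k+6$ such paths between its two offsets.

*The rulers.* Root $T$ at $v_0$. Start with two empty rulers, and let $\mathcal P$ be the family of visible paths in $C$ of length at most $t$. Repeat the following operations until $\mathcal P$ is empty.

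- *Retire* every $p\in\mathcal P$ for which each current ruler has a subset resolving $g(p)$. Retired paths are removed from $\mathcal P$.
- If any path remains, take one, $p$, with the deepest top. Add it to a ruler in which no subset resolves $g(p)$. Add its top to $W$, and delete from $\mathcal P$ all paths through that vertex.

By Observation 6, the paths remaining in $\mathcal P$ are always disjoint from both rulers. In particular, the ruler paths are pairwise disjoint. They avoid the offsets because they lie in $C$.

If a ruler has $k$ paths, the product in (4) has $2^k$ factors. By (1), every candidate length is then resolved. So no ruler grows beyond $k$ paths, and $|W|\le M+6k$.

We prove (3) by induction. It is trivial for an empty ruler. Suppose that $p$ is added to $\mathcal R$, and let $A\subseteq\mathcal R$. The new product for $A\cup\{p\}$ is the old product for $A$ multiplied by
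$$\prod_{A'\subseteq\mathcal R}\frac{|g(p)+g(A)-g(A')|}{\Lambda}.$$
This exceeds $\eta$ because $A$ does not resolve $g(p)$. The new product for $A$ is the old one multiplied by
$$\prod_{A'\subseteq\mathcal R}\frac{|g(p)+g(A')-g(A)|}{\Lambda}=\prod_{A'\subseteq\mathcal R}\frac{|g(p)+g(\mathcal R\setminus A)-g(\mathcal R\setminus A')|}{\Lambda}.$$
This exceeds $\eta$ because $\mathcal R\setminus A$ does not resolve $g(p)$. Thus (3) is preserved.

Finally, let $p$ be a visible path which avoids $W$. It has length at most $t$ and lies in one component $C$, so it must have been retired. At that moment, $g(p)$ was resolved by subsets $A_1$ and $A_2$ disjoint from $p$. Enlarging the rulers only adds factors smaller than one to (4). So the same subsets resolve $g(p)$ in the final rulers. □

For each kit, the advice contains $\Lambda$, the ends of all its paths, and $g(p)$ for each ruler path $p$. The advice also contains a multiple $\phi_0$ of $\zeta$ with $|\phi_0-\phi(\tau)|\le\zeta$. Its remaining items are given in Subsection 2.3.2.

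### 2.3 Step 3: Build a table of distances

A *table* is a symmetric array $\hat d$ indexed by the leaves, with zero diagonal and entries in $\mathbb R\cup\{\infty\}$. It is *accurate* if

- $\hat d(x,y)\ge d(x,y)-15\tau$ for all leaves $x$ and $y$, and
- $\hat d(x,y)\le d(x,y)+15\tau$ whenever $d(x,y)\le R$.

We will obtain an accurate table from the correct advice.

#### 2.3.1 Certifying a length

Let $\mathcal R$ be a ruler of a kit. Let $X$ consist of one or both offsets, possibly together with some paths of the other ruler. Suppose that $A\subseteq\mathcal R$ resolves a candidate length $c$, and let $p$ be any path.

> **Test**$(p,c,X,\mathcal R,A)$: Let $H$ be the polynomial of degree less than $2^{|\mathcal R|}$ with $H(g(A'))=\hat m(X\cup A')$ for all $A'\subseteq\mathcal R$. The test succeeds if
> $$\big|\,\hat m\big(p\,\triangle\,(X\cup A)\big)-H(c+g(A))\,\big|\le3\eta.$$

The interpolation points are distinct by (3). The test uses only the samples and the advice.

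**Lemma 9** *Let $Y=X\cup A$.*

*(a) If $p$ is disjoint from $Y$ and $c=g(p)$, then the test succeeds.*

*(b) If the test succeeds, then $|L(p)-2L(p\cap Y)-c|\le2\tau$.*

**Proof:** Let $f(z)=\phi(L(X)+z)$ and $z_0=c+g(A)$. Since $L(X)\ge\Lambda$, Observation 5 gives $|f^{(i)}(z)|/i!\le\Lambda^{-i}$ for $z\ge0$.

Let $H_0$ interpolate the exact values $f(g(A'))$. By the remainder formula for Lagrange interpolation and (4), $|H_0(z_0)-f(z_0)|\le\eta$.

Let $\nu=(k+3)\zeta/\tau$. We have $m(X\cup A')=f(L(A'))$ and $|L(A')-g(A')|\le k\zeta$. Also $|f'|\le1/\tau$ on $[0,\infty)$. So the data defining $H$ differ from those defining $H_0$ by at most $\nu$. By (3), every Lagrange basis polynomial has absolute value at most $\eta^{-k}$ on $[0,\Lambda/2]$. Hence $|H(z_0)-H_0(z_0)|\le2^k\eta^{-k}\nu=\eta$, and
$$|H(z_0)-f(z_0)|\le2\eta. \tag{5}$$

In case (a), $m(p\triangle Y)=f(L(p)+L(A))$, and the argument is within $(k+1)\zeta$ of $z_0$. So $\hat m(p\triangle Y)$ is within $\nu\le\eta$ of $f(z_0)$, and the test succeeds by (5).

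In case (b), inequality (5) and the accuracy of $\hat m$ give
$$|\phi(L(p\triangle Y))-\phi(L(X)+z_0)|\le6\eta.$$
Moreover, $L(X)+z_0\le(4k+6)\,2R+\Lambda\le U-1$. By (2), the two arguments of $\phi$ differ by at most $\tau$. The claim follows because
$$L(p\triangle Y)=L(X)+L(A)+L(p)-2L(p\cap Y)$$
and $|L(A)-g(A)|\le\tau$. □

The algorithm *certifies* a value $c$ for a path $p$ in either of two ways.

- **Rule 1:** $c=0$ and $\hat m(p)\ge\phi_0-3\zeta$.
- **Rule 2:** In some kit, $c$ is a candidate length resolved by $A_1\subseteq\mathcal R_1$ and by $A_2\subseteq\mathcal R_2$, and all three of the following tests succeed:
$$\mathrm{Test}(p,c,O_1,\mathcal R_1,A_1),\qquad \mathrm{Test}(p,c,O_2,\mathcal R_2,A_2),\qquad \mathrm{Test}(p,c,O_1\cup O_2\cup A_2,\mathcal R_1,A_1).$$

The algorithm tries all kits, candidate lengths and subsets. If it certifies any value for the path from $x$ to $y$, it records one such value as $c(x,y)$. It also sets $c(x,x)=0$.

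**Lemma 10** *Every recorded value $c(x,y)$ is within $6\tau$ of $d(x,y)$. A value is recorded for every path which avoids $W$ and has length at most $2R$.*

**Proof:** If Rule 1 applies, then $\phi(L(p))\ge\phi(\tau)-6\zeta$. By (2), $L(p)\le2\tau$.

If Rule 2 applies, let $o_i=2L(p\cap(O_i\cup A_i))$. The sets $O_1\cup A_1$ and $O_2\cup A_2$ are disjoint. So Lemma 9(b) shows that each of
$$L(p)-o_1,\qquad L(p)-o_2,\qquad L(p)-o_1-o_2$$
is within $2\tau$ of $c$. Adding the first two and subtracting the third gives $|L(p)-c|\le6\tau$.

For the second statement, Rule 1 applies whenever $L(p)\le\tau$. Any other path in the statement is visible and avoids $W$. It is served by a kit, so Rule 2 applies with $c=g(p)$ by Lemma 9(a). □

#### 2.3.2 Paths which meet $W$

Let $u\in W$, and let $C$ be a component of $T-W$ adjacent to $u$. Let $S$ be the set of leaves in $C$ within distance $R$ of $u$, and suppose that $S$ is non-empty. Let $v$ be the vertex at which the subtree spanned by $S$ is first reached from $u$. Choose $a,b\in S$ such that $v$ lies on the path between them. If $|S|=1$, take $a=b=v$. Put
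$$\gamma_a=d(v,u)-d(a,v),\qquad\gamma_b=d(v,u)-d(b,v).$$
From any leaf $x$, the route to at least one of $a$ and $b$ passes through $v$. Therefore
$$\max\{d(x,a)+\gamma_a,\ d(x,b)+\gamma_b\}=d(x,v)+d(v,u)\ \ge\ d(x,u), \tag{6}$$
with equality when $x\in S$.

The advice gives the vertices of $W$ arbitrary names. For each pair $(u,C)$ as above, it contains the name of $u$, the leaves $a$ and $b$, and the numbers $\gamma_a,\gamma_b\in[-R,R]$ to within $\tau$. For all $u,u'\in W$, it contains $d(u,u')$ to within $\tau$ if this distance is at most $R$, and $\infty$ otherwise.

Whenever $c(x,a)$ and $c(x,b)$ have both been recorded, the algorithm substitutes them, with the advised constants, into the left side of (6). We call the result a *bound from $x$ to $u$*. For $x\ne y$, let $\hat d(x,y)$ be the least of the following quantities, or $\infty$ if there are none:

- $c(x,y)$, if it has been recorded;
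- every sum of a bound from $x$ to some $u$, the advised value of $d(u,u')$, and a bound from $y$ to $u'$.

**Lemma 11** *The correct advice produces an accurate table. All tables can be computed in total time $N^{O(k^3)}$.*

**Proof:** By Lemma 10, each bound is within $7\tau$ of the left side of (6). The triangle inequality now gives $\hat d(x,y)\ge d(x,y)-15\tau$.

Suppose that $d(x,y)\le R$. If the path from $x$ to $y$ avoids $W$, Lemma 10 gives the required upper bound. Otherwise, let $u$ and $u'$ be its first and last vertices in $W$. Then $x$ belongs to one of the sets $S$ defined at $u$. The paths from $x$ to the corresponding $a$ and $b$ are trivial, or avoid $W$ and have length at most $2R$. Hence there is a bound from $x$ to $u$ of at most $d(x,u)+7\tau$. The same holds for $y$ and $u'$, so $\hat d(x,y)\le d(x,y)+15\tau$.

The advice consists of $O(k)$ lea nes and $O(k)$ numbers at precision $\zeta$, together with $O(k^2)$ numbers at precision $\tau$. So it has at most
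$$(nU/\zeta)^{O(k)}\,(R/\tau)^{O(k^2)}=N^{O(k^3)}$$
possible values. Each is processed in time $N^{O(k^2)}$. □

### 2.4 Step 4: Turn each table into a forest

For a weighted forest $F$ on the $n$ leaves, let $P_{F,rQ}$ be the distribution obtained by running the process independently on each tree of $F$. The following lemma does not use balance.

**Lemma 12** *Given an accurate table, we can compute in polynomial time a forest $F$ of total length $O(n\log N)$ such that*
$$\mathrm{var}(P_{T,rQ},P_{F,rQ})=O(N^{-2})\qquad\text{for all }r\in[1,N]\text{ and }Q\in\mathcal Q.$$

**Proof:** Write $\tau'=15\tau$. Since $2n^2\tau'<1$, we can choose $h\in[h_0,h_0+1]$ at distance more than $\tau'$ from every entry of the table. Join leaves $x$ and $y$ in a graph $G$ when $\hat d(x,y)\le h$. By accuracy, this happens exactly when $d(x,y)\le h$. The components of $G$ will be the leaf sets of the trees of $F$.

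*The components are almost independent.* The subtree of $T$ spanned by a component is the union of the paths corresponding to its edges in $G$. So each point of this subtree is within $h/2$ of a leaf of the component. It follows that different components span disjoint subtrees.

Write $Q=Q'+(\mathbf 1\pi-I)/B$. Then $Q'$ is a rate matrix which is reversible with respect to $\pi$. We may therefore run the process using $rQ'$, together with Poisson *resets* of intensity $r/B$ at which the letter is drawn afresh from $\pi$.

Except with probability $n^2e^{-h/B}\le N^{-2}$, every path between different components contains a reset. Given such a configuration of resets, the components are independent. The conditional distribution of a component depends only on the resets in its own subtree, and the resets in disjoint subtrees are independent. Hence $P_{T,rQ}$ is within $2N^{-2}$ of the product of its marginals on the components.

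*All distances within a component can be estimated.* Fix a spanning tree of a component of $G$. Let $(a,b)$ be one of its edges, and let $y$ be a leaf in the component. Follow the spanning tree from $y$ towards $a$, stopping at the first leaf $w$ with $\hat d(a,w)\le3h$.

Every earlier leaf on this walk is more than $2h$ from $a$, and every step has length at most $h$. So no step meets the path from $a$ to $b$ in $T$, and
$$d(a,y)-d(b,y)=d(a,w)-d(b,w).$$
Both distances on the right are at most $4h+\tau'\le R$. The table therefore gives their difference to within $2\tau'$. Summing such differences along the spanning tree from $y$ to $x$ gives an estimate $\tilde d(x,y)$ of $d(x,y)$ with error at most $2n\tau'$.

*Fitting a tree.* The Buneman index of a split $S\,|\,S'$ of a component is
$$\tfrac12\min_{a,a'\in S,\ b,b'\in S'}\big(\tilde d(a,b)+\tilde d(a',b')-\tilde d(a,a')-\tilde d(b,b')\big).$$
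We use the following facts from [3, 2]. The splits with positive index are the splits of a tree, which can be found in polynomial time. When $\tilde d$ is a tree metric, these are exactly the splits of its edges of positive length, and their indices are the edge lengths.

Let $F$ consist of these trees, with the indices as lengths. Assign length zero to a split which does not occur in a tree. Each index computed from $\tilde d$ is within $4n\tau'$ of the index computed from $d$. So the lengths in $F$ and in the true subtrees differ by at most $16n^2\tau'$ in total.

Shorten each edge in both forests to the smaller of its two lengths. After contracting edges of length zero, the forests coincide. Shortening an edge by $\ell$ changes the output distribution by at most $2rjB\ell$. The total change is therefore $O(Nn^2\tau)=O(N^{-2})$. Finally, the true subtrees have total length at most $nh$. □

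The algorithm applies this construction to every table and roots each resulting tree arbitrarily. It combines each forest with every rate matrix whose off-diagonal entries are multiples of $N^{-4}$ in $[0,2B]$, and every root distribution whose entries are multiples of $N^{-4}$.

Each combination defines a MET, because independent trees can be attached to a new root by matrices with equal rows. Let $\mathcal C$ be the list of all these METs, together with the uniform distribution on $\Omega^n$.

### 2.5 Step 5: Fit a mixture

**Lemma 13** *Let $P_1,\dots,P_K$ be distributions on $\Omega^n$ which can be evaluated in polynomial time, at least one of which has full support. Suppose that some mixture $p$ of them satisfies $\mathrm{var}(P,p)\le\beta<1$. In time polynomial in $n$, $K$, $1/\beta$ and $\log(1/\delta)$, we can use samples from $P$ to find a mixture $q$ which, with probability at least $1-\delta/2$, satisfies $\mathrm{var}(P,q)\le5\sqrt\beta$.*

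**Proof:** Draw $O((K+\log(1/\delta))/\beta^2)$ fresh samples, and write $\hat{\mathbb E}$ for the average over them. Find a mixture $q$ with positive weights such that
$$\hat{\mathbb E}[P_i/q]\le1+\beta\qquad\text{for all }i. \tag{7}$$
These constraints are convex in the weights. A maximum-likelihood mixture satisfies them with right-hand side $1$, by first-order optimality. So they hold whenever each weight is at least $1-\beta/2$ times the corresponding maximum-likelihood weight. The feasible set thus contains a copy of the simplex scaled by $\beta/2$, and the ellipsoid method finds a solution in polynomial time.

Let $\psi=2q/(q+p)$, which takes values in $[0,2]$. By Jensen's inequality and (7),
$$\hat{\mathbb E}\,\psi\ \ge\ \frac2{1+\hat{\mathbb E}[p/q]}\ \ge\ 1-\beta.$$
On the other hand, the Cauchy-Schwarz inequality gives
$$\mathbb E_p\,\psi=1-\frac12\sum_s\frac{(q(s)-p(s))^2}{q(s)+p(s)}\ \le\ 1-\frac{\mathrm{var}(p,q)^2}4.$$

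Each level set $\{s:\psi(s)>c\}$ is a halfspace in the vector $(P_1(s),\dots,P_K(s))$. Such sets have VC dimension at most $K+1$. With probability at least $1-\delta/2$, all their empirical probabilities are within $\beta$ of their probabilities under $P$ [7]. Integrating over $c\in[0,2]$ gives $\hat{\mathbb E}\psi\le\mathbb E_P\psi+2\beta\le\mathbb E_p\psi+3\beta$. Hence $\mathrm{var}(p,q)\le4\sqrt\beta$. □

The algorithm applies Lemma 13 to the list $\mathcal C$, with $\beta=C_1N^{-2}$ for a suitable constant $C_1$, and returns the resulting mixture.

### 2.6 Proof of Theorem 1

Consider any heavy octave, scaled to be $[1,2)$. By Lemmas 11 and 12, one of the computed forests $F$ satisfies $\mathrm{var}(P_{T,rQ},P_{F,rQ})=O(N^{-2})$ for every $r$ in that octave and every $Q\in\mathcal Q$. The algorithm does not need to know the scaling, since the same set of advice strings is used for every octave.

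Rounding $rQ$ and $\pi$ to the grid of Step 4 changes $P_{F,rQ}$ by $O(nN^{-4}\log N)$. Thus every $P_{T,rQ}$ with $r$ in a heavy octave is within $O(N^{-2})$ of a member of $\mathcal C$.

The other octaves have total probability at most $N^2\cdot N^{-4}$, and Lemma 7 changed the target by at most $\zeta$. So the original target $P$ is within $C_1N^{-2}$ of a mixture of members of $\mathcal C$, where $C_1$ depends only on $j$ and $B$. By Lemma 13, the hypothesis has error at most $5\sqrt{C_1}/N$. This is at most $\epsilon$ when $C_0$ is large enough.

Steps 1 and 5 each fail with probability at most $\delta/2$. The list $\mathcal C$ has $N^{O(k^3)}$ members, so the total running time is $N^{O(k^3)}$. □

**Proof of Corollary 2:** Take $N=\lceil C_0n\rho/\epsilon\rceil$. The positive rates meet at most $\log_2\rho+2$ octaves, so we omit Lemma 7. If no octave is heavy, the rate is zero except with probability $O(N^{-2})$, and any tree with rate zero approximates $P$.

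Otherwise, scale the lowest heavy octave to $[1,2)$. Every rate in a heavy octave then lies in $[1,N]$, so one forest from Lemma 12 works for all of them.

Turn each computed forest into a tree by joining its components to a new vertex with edges of length $h_0$. Then lengthen each leaf edge by $\tau$, which gives full support at positive rates. By the reset and shortening bounds in Lemma 12, these changes cost $O(N^{-2})$ for $r\in[1,N]$. At rate zero, the new tree has the same distribution as $T$.

For each such tree, apply Lemma 13 to its distributions at rate zero and at the multiples of $N^{-4}$ in $[1,N]$. With probability at least $1-\delta/2$, one of the resulting models is within $O(1/N)$ of $P$.

Finally, run a Scheffé tournament [7]. Given $K$ distributions which can be sampled and evaluated, it selects one whose error is at most a constant times the smallest error, plus $O(1/N)$. It takes time polynomial in $K$, $N$ and $\log(1/\delta)$, and fails with probability at most $\delta$. Halving $\delta$ at the outset completes the proof. □

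## 3 Appendix

### 3.1 Proof of Theorem 3

We retain $N$, $\tau$, $h_0$ and $R$, but now take $\zeta=N^{-C_2}$ for a large constant $C_2$. Lemmas 7, 12 and 13 do not use balance. By the argument of Subsection 2.6, it suffices to compute a short list which contains an accurate table for each heavy octave. Fix such an octave and scale it to $[1,2)$.

Let $f_1,\dots,f_j$ be eigenfunctions of $Q$, orthonormal with respect to $\pi$, with eigenvalues $-\lambda_1,\dots,-\lambda_j$. Two leaves at distance $z$ carry the same letter with probability
$$\phi(z)=\mathbb E_\mu\sum_ia_ie^{-r\lambda_iz},\qquad\text{where }a_i=\sum_{\omega\in\Omega}\pi(\omega)^2f_i(\omega)^2.$$
The $a_i$ sum to one, so Observation 5 applies to $\phi$. Each $a_i$ is at least $\min_\omega\pi(\omega)\ge1/(jB^2)$, and each non-zero $\lambda_i$ lies in $[1/B,2jB]$. In the model of Lemma 7, the heavy octave therefore gives $-\phi'\ge N^{-O(1)}$ on $(0,R+1]$. Choose $C_2$ so that this lower bound exceeds $4\zeta/\tau$.

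Using polynomially many samples, obtain estimates $\hat m(x,y)$ within $2\zeta$ of $\phi(d(x,y))$. Suppose that we have a function $\tilde\phi$ within $2\zeta$ of $\phi$ on $[\tau,R+1]$. For $x\ne y$, let $\hat d(x,y)$ be the least positive multiple $z\le R+\tau$ of $\tau$ such that
$$\tilde\phi(z)\le\hat m(x,y)+4\zeta,$$
or $\infty$ if there is none. Every $z\ge d(x,y)$ in this range satisfies the inequality. Conversely, the inequality implies $\phi(z)\le\phi(d(x,y))+8\zeta$, and hence $d(x,y)\le z+2\tau$. So the table is accurate. It remains to enumerate candidates for $\tilde\phi$.

*Part (a).* Cover $[\tau,R+1]$ by $O(\log N)$ intervals $[z_0,3z_0/2]$. On each, expand $\phi$ in powers of $(z-z_0)/z_0$. By Observation 5, the coefficients lie in $[-1,1]$, and the remainder after $i$ terms is at most $2^{-i}$. So each interval requires $O(\log N)$ coefficients of $O(\log N)$ bits. This gives $N^{O(\log^2N)}$ candidates.

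*Part (b).* Lemma 7 changes $\phi$ by at most $\zeta$ at the distances between leaves, but possibly by more elsewhere. We therefore apply the rule above with the function $\phi$ of the original model, and first check the slope bound for that function.

Rates in $(0,\infty)$ have a gamma distribution, of shape $\alpha$ and scale $\theta$ say. Define heavy octaves using the original model, with threshold $N^{-C_3}$ for a constant $C_3\ge 10$. The slope bound and the rule above then hold for each heavy octave, after increasing $C_2$. Let $p_0$ be the probability of rate zero.

If $\alpha\ge N^{-5}$, then all but $O(N^{-2})$ of the gamma distribution lies in $O(N^5\log N)$ octaves. Indeed, Markov's inequality bounds the probability that $r>N^2\alpha\theta$, and $\Pr(r\le x\alpha\theta)\le(ex)^\alpha$ for $0<x<1$. So the positive rates outside heavy octaves have total probability $O(N^{-2})$. To cover rate zero, we add the tree with all lengths zero to our list of forests.

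If $\alpha<N^{-5}$, the density of $\ln r$ is $O(\alpha)$. Define idle rates as in Lemma 7, but with $\xi=N^{-3}$. The rates which are not idle have probability $O(\alpha n\log N)=O(N^{-2})$. The idle rates fall into at most $2n$ classes according to their set of short edges. Each class is approximated to within $O(N^{-2})$ by a forest with zero lengths, whose components are the sets of leaves joined by short edges. If the class has probability at least $N^{-3}$, every agreement probability within a component exceeds every agreement probability between components by $\Omega(N^{-3})$. This is because the class itself contributes such a gap, and all other sites contribute a non-negative amount by monotonicity in the distance. Hence the forest is found by thresholding the estimates $\hat m(x,y)$. We add all $O(n^2)$ forests obtained in this way to our list. The remaining classes have total probability $O(N^{-2})$.

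It remains to enumerate $\tilde\phi$ when $\alpha\ge N^{-5}$. We have
$$\phi(z)=p_0+(1-p_0)\sum_ia_i\,\Gamma_{\alpha,\theta}(\lambda_iz),\qquad\text{where }\Gamma_{\alpha,\theta}(x)=(1+\theta x)^{-\alpha}.$$
The derivatives of $\Gamma_{\alpha,\theta}(x)$ with respect to $\ln x$, $\ln\theta$ and $\ln\alpha$ are at most one in absolute value. So $p_0$, the $a_i$ and the $\lambda_i$ can be taken from grids of polynomial size, and we need only approximate $\Gamma_{\alpha,\theta}$ on $[N^{-6},N]$.

Let $E=N^6/\zeta$. If $\alpha>E$, replacing $(\alpha,\theta)$ by $(E,\alpha\theta/E)$ changes the function by $O(1/E)$, since both versions are that close to $e^{-\alpha\theta x}$. If $\alpha\in[N^{-5},E]$ and $|\ln\theta|>E^2$, the function is within $O(1/E)$ of the constant $0$ or $1$ on this interval. In the remaining range, a polynomial-size grid for $(\ln\alpha,\ln\theta)$ suffices. Thus there are polynomially many candidates, which proves part (b). □
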